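# A DIRECT PROOF OF GINER'S THEOREM ON THE CLARKE SUBDIFFERENTIAL OF AN INTEGRAL FUNCTIONAL ON $L_p$, $1\le p<\infty$

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let $f$ be a normal integrand on the product of a complete $\sigma$-finite measure space and a finite dimensional space, with a lower growth bound of order $p$. E. Giner proved that, wherever the associated functional on $L_p$ is finite, its Clarke-Rockafellar derivative is at most the integral of the pointwise derivatives, and its Clarke subgradients are selections of the pointwise subdifferentials. We give a short proof of both statements from one measurable selection theorem and dominated convergence.

**0. Introduction.** The subdifferential of an integral functional
$$I_f(x)=\int_\Omega^* f\big(\omega,x(\omega)\big)\,d\mu(\omega)$$
was computed by R. T. Rockafellar for convex integrands [9] and estimated by F. H. Clarke for Lipschitz ones [3]. For the generalized derivative of [10], E. Giner [6] removed both restrictions. He showed that if $f$ is normal and satisfies the growth condition (C) below, then at every $x\in L_p$, $1\le p<\infty$, where $I_f$ is finite,
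$$(I_f)^\uparrow(x;y)\le I_{f^\uparrow(x;\cdot)}(y)\quad\text{for all } y\in L_p,$$
$$\partial^\uparrow I_f(x)\subset\big\{x^*\in L_q: x^*(\omega)\in\partial^\uparrow f_\omega\big(x(\omega)\big)\ \mu\text{-a.e.}\big\},\qquad \tfrac1p+\tfrac1q=1 .$$

His proof works with the set of selections of $\operatorname{epi}f$ in $L_p\times L_1$. It estimates the tangent cone to this set by interchanging an infimum and an integral. It then writes $\operatorname{epi}I_f$ as a linear image of the set and proves that the linear map is relatively open, so that tangents can be carried over. The inclusion comes last, from the normality of $f^\uparrow$ and Rockafellar's theorem on subdifferentials of convex integral functionals.

Exact formulas under further hypotheses appear in [7, 8]. More recently, P. Evgeniev and M. Minkov [5] computed the Clarke tangent cone to sets of selections in $L_p\times L_r$ for finite $p,r$. P. Evgeniev [4] combines their result with Giner's open mapping argument, for which he needs only lower semicontinuity of the functional at the point. Our comparison is with the route taken in [4, 5, 6]; we know [7, 8] only from their abstracts and the accounts in [4, 5].

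We construct the tangent sequences to $\operatorname{epi}I_f$ directly. At each $\omega$, finitely many terms of a tangent sequence may be replaced by $0$, so the whole sequence can be bounded in terms of its limit. A single measurable selection of such a sequence is then ready for dominated convergence. The intermediate tangent cone in $L_p\times L_1$, the interchange theorem, the linear map and its openness, and the theory of convex integral functionals all drop out.

Several ingredients are borrowed. Lemma 3.1 is the analytic content of [6, Proposition 3.4], proved by Scheffé's classical argument (compare [4, Lemma 2.2]). The admissibility of the zero direction also provides the domination in [6, Proposition 3.1]; see [1, Theorem 8.5.1] for the adjacent cone. The reduction to countably many conditions in Lemma 2.1 is standard and is used in [5, Lemma 3.1]. Our contribution is the shorter route.

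**1. Preliminaries.** Let $M$ be a subset of a normed space and let $c\in M$. A vector $z$ belongs to the Clarke tangent cone $T_c^\uparrow M$ when
$$t^{-1}d(c'+tz,M)\longrightarrow0\quad\text{as } t\to0_+,\ c'\to c,\ c'\in M. \tag{1.1}$$
In particular $0\in T_c^\uparrow M$. In terms of sequences, (1.1) says that whenever $t_n\to0_+$ and $c_n\to c$ in $M$,
$$\text{there are } z_n\to z \text{ with } c_n+t_nz_n\in M \text{ for all } n. \tag{1.2}$$
To prove tangency, it suffices to obtain (1.2) along a subsequence of each given $(t_n,c_n)$. Indeed, if (1.1) fails, its quotient stays above some $\varepsilon>0$ along a sequence, and no subsequence of that one satisfies (1.2).

For a function $\varphi$ finite at $x$, the derivative $\varphi^\uparrow(x;\cdot)$ and the Clarke subdifferential are defined by
$$\operatorname{epi}\varphi^\uparrow(x;\cdot)=T^\uparrow_{(x,\varphi(x))}\operatorname{epi}\varphi,\qquad \partial^\uparrow\varphi(x)=\{x^*:\langle x^*,\cdot\rangle\le\varphi^\uparrow(x;\cdot)\}. \tag{1.3}$$

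We fix a complete $\sigma$-finite measure space $(\Omega,\mathcal S,\mu)$, a finite dimensional space $E$ identified with its dual, and $1\le p<\infty$. The dual of $L_p(\Omega,E)$ is $L_q(\Omega,E)$, where $\frac1p+\frac1q=1$. We put $Z=E\times\mathbb R$ and write $\beta(\cdot)$ for Borel $\sigma$-algebras.

An integrand $f:\Omega\times E\to\mathbb R\cup\{\infty\}$ is *normal* if it is $\mathcal S\otimes\beta(E)$-measurable and each $f_\omega=f(\omega,\cdot)$ is lower semicontinuous. We abbreviate $\omega\mapsto f(\omega,x(\omega))$ to $f(x)$. For any integrand $h$ with values in $[-\infty,\infty]$,
$$I_h(x)=\inf\Big\{\int_\Omega v\,d\mu:\ v\in L_1(\Omega,\mathbb R),\ v\ge h(x)\ \text{a.e.}\Big\},\qquad\inf\emptyset=\infty. \tag{1.4}$$
The growth condition is the following.

(C) For some $a\in L_1(\Omega,\mathbb R)$, $x_0\in L_p(\Omega,E)$ and $b\ge0$,
$$f(\omega,e)\ge a(\omega)-b\,|e-x_0(\omega)|^p\quad\text{on }\Omega\times E.$$

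Under (C), $f(x)$ has an integrable minorant for every $x\in L_p(\Omega,E)$. So if $I_f(x)<\infty$, then $f(x)$ is integrable and $I_f(x)=\int_\Omega f(x)\,d\mu$.

Apart from elementary integration theory, we use only the von Neumann-Aumann selection theorem, in the form [2, Theorem III.22]:

(S) *Let $P$ be a Polish space, and let $\Gamma$ be a multifunction from $\Omega$ to non-empty subsets of $P$ whose graph belongs to $\mathcal S\otimes\beta(P)$. Then $\Gamma$ has measurable selections $\sigma_1,\sigma_2,\dots$ such that $\{\sigma_j(\omega)\}_j$ is dense in $\Gamma(\omega)$ for every $\omega$.*

**2. Measurability of the tangent cone.** The following fact is needed only for the subdifferential inclusion.

LEMMA 2.1. *Let $M$ be a multifunction from $\Omega$ to $Z$ with graph in $\mathcal S\otimes\beta(Z)$, and let $c$ be a measurable selection of $M$. Then the graph of $\omega\mapsto T^\uparrow_{c(\omega)}M(\omega)$ belongs to $\mathcal S\otimes\beta(Z)$.*

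PROOF. Let $(m_j)$ be the selections of $M$ given by (S), and let $\varepsilon,\delta,t$ range over the positive rationals. Then $z\in T^\uparrow_{c(\omega)}M(\omega)$ if and only if
$$\forall\varepsilon\ \exists\delta\ \forall t<\delta\ \forall i\ \exists j:\quad |m_i(\omega)-c(\omega)|<\delta\ \Longrightarrow\ |m_i(\omega)+tz-m_j(\omega)|<\varepsilon t .$$
Indeed, (1.1) implies this condition by density. Conversely, by density and the continuity of the distance, the condition gives $d(c'+\tau z,M(\omega))\le\varepsilon\tau$ for all real $\tau\in(0,\delta)$ and all $c'\in M(\omega)$ with $|c'-c(\omega)|<\delta$, which is (1.1). All the quantifiers are countable, and the inequalities are measurable in $(\omega,z)$. ∎

**3. Derivative and subdifferential of $I_f$ on $L_p$, $1\le p<\infty$.** Here is the result to be proved.

THEOREM (Giner [6]). *Let $f$ be a normal integrand satisfying (C), and let $I_f$ be finite at $x\in L_p(\Omega,E)$. Then*
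$$(I_f)^\uparrow(x;y)\le I_{f^\uparrow(x;\cdot)}(y)\quad\text{for all } y\in L_p(\Omega,E), \tag{3.1}$$
*where $f^\uparrow(x;\cdot)$ is the integrand $(\omega,e)\mapsto f_\omega^\uparrow(x(\omega);e)$. Moreover,*
$$\partial^\uparrow I_f(x)\subset\big\{x^*\in L_q(\Omega,E): x^*(\omega)\in\partial^\uparrow f_\omega\big(x(\omega)\big)\ \mu\text{-a.e.}\big\}. \tag{3.2}$$

We keep these hypotheses for the two auxiliary statements. After deleting a null set, $f(x)$ is finite everywhere, and we put
$$c=\big(x,f(x)\big),\qquad K(\omega)=T^\uparrow_{c(\omega)}\operatorname{epi}f_\omega=\operatorname{epi}f_\omega^\uparrow\big(x(\omega);\cdot\big).$$

LEMMA 3.1. *If $(x_n,r_n)\in\operatorname{epi}I_f$ converges to $(x,I_f(x))$, then $(x_n,f(x_n))\to c$ a.e. along a subsequence.*

PROOF. We may assume that $x_n\to x$ a.e. The functions
$$g_n=f(x_n)+b|x_n-x_0|^p-a,\qquad g=f(x)+b|x-x_0|^p-a$$
are non-negative and integrable. Since $I_f(x_n)\le r_n\to I_f(x)$ and $x_n\to x$ in $L_p$, we have $\limsup\int g_n\le\int g$. By lower semicontinuity of $f_\omega$, $(g-g_n)^+\to0$ a.e., and $(g-g_n)^+\le g$. Dominated convergence now shows that
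$$\int|g_n-g|\,d\mu=\int(g_n-g)\,d\mu+2\int(g-g_n)^+\,d\mu\longrightarrow0 .$$
Along a further subsequence $g_n\to g$ a.e., and hence $f(x_n)\to f(x)$ a.e. ∎

PROPOSITION 3.2. *If $z=(y,v)\in L_p(\Omega,E)\times L_1(\Omega,\mathbb R)$ and $z(\omega)\in K(\omega)$ a.e., then*
$$(I_f)^\uparrow(x;y)\le\int_\Omega v\,d\mu .$$

PROOF. We verify (1.2), along a subsequence, for the vector $(y,\int v)$ and the set $\operatorname{epi}I_f$. Let $t_n\to0_+$, and let $(x_n,r_n)\to(x,I_f(x))$ in $\operatorname{epi}I_f$. Put $c_n=(x_n,f(x_n))$. By Lemma 3.1, after passing to a subsequence and deleting a null set, we have for every $\omega$
$$c_n(\omega)\in\operatorname{epi}f_\omega,\qquad c_n(\omega)\to c(\omega),\qquad z(\omega)\in K(\omega).$$

Write $\gamma(e,s)=|e|^p+|s|$. Let $\Gamma(\omega)$ be the set of sequences $(\zeta_n)\in Z^{\mathbb N}$ that converge to $z(\omega)$ and satisfy, for all $n$,
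$$c_n(\omega)+t_n\zeta_n\in\operatorname{epi}f_\omega,\qquad\gamma(\zeta_n)\le2\gamma\big(z(\omega)\big). \tag{3.3}$$
Note that $\zeta_n=0$ always satisfies (3.3). Thus, if $z(\omega)=0$, the zero sequence belongs to $\Gamma(\omega)$. If $z(\omega)\ne0$, the sequence given by (1.2) satisfies (3.3) for large $n$, and we replace its earlier terms by $0$. In both cases $\Gamma(\omega)\neq\emptyset$.

The graph of $\Gamma$ is measurable, since (3.3) and convergence to $z(\omega)$ are expressed by countably many measurable conditions. Applying (S) with $P=Z^{\mathbb N}$, we obtain measurable functions $(y_n,v_n)$ converging pointwise to $(y,v)$, with
$$f(x_n+t_ny_n)\le f(x_n)+t_nv_n,\qquad |y_n|^p+|v_n|\le2\big(|y|^p+|v|\big).$$
By the second inequality and dominated convergence, $y_n\to y$ in $L_p$ and $\int v_n\to\int v$. Integrating the first gives
$$I_f(x_n+t_ny_n)\le r_n+t_n\int_\Omega v_n\,d\mu ,$$
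that is, $(x_n,r_n)+t_n(y_n,\int v_n)\in\operatorname{epi}I_f$. ∎

PROOF OF THE THEOREM. Let $y\in L_p(\Omega,E)$. The functions $v$ admitted in the definition (1.4) of $I_{f^\uparrow(x;\cdot)}(y)$ are exactly the integrable ones with $(y,v)\in K$ a.e. Taking the infimum over them in Proposition 3.2 gives (3.1).

Now let $x^*\in\partial^\uparrow I_f(x)$, and let $(y,v)$ be any measurable selection of $K$. Let $B$ be a set of finite measure on which $(y,v)$ is bounded and $\langle x^*,y\rangle>v$. Since $0\in K(\omega)$, Proposition 3.2 applies to $1_B(y,v)$ and yields
$$\int_B\langle x^*,y\rangle\,d\mu\le(I_f)^\uparrow(x;1_By)\le\int_Bv\,d\mu .$$
Hence $\mu(B)=0$. Countably many such sets cover $\{\langle x^*,y\rangle>v\}$, so $\langle x^*,y\rangle\le v$ a.e.

The multifunction $\omega\mapsto\operatorname{epi}f_\omega$ has a measurable graph. By Lemma 2.1 and (S), $K$ therefore has a sequence of measurable selections dense in each $K(\omega)$. Applying the preceding inequality to each of them, we find that for almost every $\omega$,
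$$\langle x^*(\omega),e\rangle\le s\quad\text{for all }(e,s)\in K(\omega).$$
By (1.3), this says that $x^*(\omega)\in\partial^\uparrow f_\omega(x(\omega))$, which proves (3.2). ∎

## REFERENCES

1. J.-P. Aubin and H. Frankowska, *Set-valued analysis*. Birkhäuser, Boston, 1990.
2. C. Castaing and M. Valadier, *Convex analysis and measurable multifunctions*. Lecture Notes in Math. **580**, Springer, Berlin, 1977.
3. F. H. Clarke, *Optimization and nonsmooth analysis*. Wiley, New York, 1983.
4. P. Evgeniev, *Decomposability of Clarke's subdifferential of integral functionals on Lebesgue spaces*. arXiv:2612.11621, 2026.
5. P. Evgeniev and M. Minkov, *The Clarke tangent cone to decomposable sets in Lebesgue spaces*. arXiv:2607.03195, 2026.
6. E. Giner, *On the Clarke subdifferential of an integral functional on $L_p$, $1\le p<\infty$*. Canad. Math. Bull. **41**(1998), 41–48.
7. E. Giner, *Clarke and limiting subdifferentials of integral functionals*. J. Convex Anal. **24**(2017), 661–678.
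8. E. Giner and J.-P. Penot, *Subdifferentiation of integral functionals*. Math. Program. **168**(2018), 401–431.
9. R. T. Rockafellar, *Integral functionals, normal integrands and measurable selections*. In: Nonlinear operators and the calculus of variations, Lecture Notes in Math. **543**, Springer, Berlin, 1976, 157–207.
10. R. T. Rockafellar, *Generalized directional derivatives and subgradients of nonconvex functions*. Canad. J. Math. **32**(1980), 257–280.
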